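\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}\xspace}
\newcommand{\ALG}{\ensuremath{\mathrm{ALG}}\xspace}
\newcommand{\MRF}{\ensuremath{\mathrm{MRF}}\xspace}
\newcommand{\MIX}{\ensuremath{\mathrm{MIX}}\xspace}
\newcommand{\LAG}{\ensuremath{\mathrm{LAG}}\xspace}
\newcommand{\PLAIN}{\ensuremath{\mathrm{PLAIN}}\xspace}
\newcommand{\COIN}{\ensuremath{\mathrm{COIN}}\xspace}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\snew}{\mathsf{new}}
\newcommand{\sold}{\mathsf{old}}
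\newcommand{\anc}{\mathsf{anc}}
\newcommand{\rk}{\mathsf{rank}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\Ex}{\mathbb{E}}

\title{Online List Access with Precedence Constraints:\\
A Randomized Ratio Below 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online list access when the list has to respect a
partial order and every transposition costs $1$. Pacut et al.\ gave a
$3$-competitive randomized algorithm for this problem. We show that $3$ is
not optimal: for access requests and every partial order, our algorithm is
strictly $(3-10^{-6})$-competitive against an oblivious adversary. Smaller
ratios have been reported for algorithms that trigger
Move-Recursively-Forward by a finite Markov chain at each node. We prove
that algorithms of this form have ratio at least $3$, and that every
randomized algorithm has ratio at least $2$. For insertions and deletions,
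we improve the randomized ratio from $4$ to $3$ under the original
assumptions of linear insertion cost and transitive dependencies, and we
show that the ratio is $\Omega(\log n)$ if transitivity is dropped.
\end{abstract}

\section{Introduction}

In the list access problem of Sleator and Tarjan~\cite{ST85}, an online
algorithm pays for each request the position of the requested node in a
linked list, and it reorders the list to make later requests cheaper.
Pacut, Vanerio, Addanki, Pourdamghani, R\'etv\'ari and Schmid~\cite{PVA21}
added precedence constraints to the problem. Such constraints arise in
packet classification, where a rule has to stay behind the overlapping
rules of higher priority. Their procedure Move-Recursively-Forward (\MRF)
leads to a deterministic ratio of $4$ and a randomized ratio of $3$.

Constraints make it hard to profit from randomization. A requested node
lies behind all of its dependencies, so its cost is governed by the one
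whose random choices turned out worst. When there are many dependencies,
independent choices at the nodes give little protection, and an oblivious
adversary begins to resemble an adaptive one. Against an adaptive
adversary, no ratio below $3$ is possible. This raises the question whether
$3$ is also the right answer against an oblivious adversary.

We show that it is not. We first fix the terminology and the model, and
then describe the results and their relation to earlier work.

\subsection{Preliminaries and Competitive Ratio}

A randomized online algorithm \ALG is \emph{$\alpha$-competitive against an
oblivious adversary} if
\[
  \Ex[\ALG(\sigma)]\le\alpha\cdot\OPT(\sigma)+\beta
\]
for every fixed request sequence $\sigma$. Here \OPT is an optimal offline
algorithm with the same initial list, and $\beta$ may depend on the number
of nodes but not on $\sigma$. The ratio is \emph{strict} if $\beta=0$. The
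adversary is oblivious unless we say otherwise.

An \emph{adaptive online adversary} sees the past actions of the algorithm
before choosing each request. It serves the requests on a list of its own,
which it may rearrange before any request without knowing future coin
tosses. Its expected cost takes the place of $\OPT(\sigma)$.
See~\cite{BE98} for background.

\subsection{Model}

\paragraph*{The list and the constraints.}
There are $n$ nodes and a known partial order $\prec$, induced by a
directed acyclic dependency graph. A list is \emph{feasible} if $y$ is in
front of $x$ whenever $y\prec x$. The initial list is feasible. We write
$\down x=\{y:y\preceq x\}$, and $\pos_L(x)$ for the position of $x$ in a
list $L$, starting from $1$.

\paragraph*{The costs.}
An access to $x$ costs its current position. Afterwards the algorithm may
transpose neighboring nodes at cost $1$ each, as long as the list stays
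feasible. Let $\dist(L,L')$ be the number of pairs that $L$ and $L'$ order
differently. If both lists are feasible, bubble sort turns one into the
other by $\dist(L,L')$ feasible transpositions, since it exchanges only
such pairs. Until Section~\ref{sec:dynamic}, all requests are accesses.

\paragraph*{The procedure \MRF.}
The call $\MRF(x)$ of~\cite{PVA21} moves $x$ forward until it reaches the
head of the list or is directly behind a node $y\prec x$. In the latter
case it continues with $\MRF(y)$.

\subsection{Our Contributions}

Our main result is a randomized algorithm for access requests that is
strictly $(3-10^{-6})$-competitive against an oblivious adversary, for
every partial order (Theorem~\ref{thm:main}). The numerical gain is very
small, and we have not optimized it. The theorem shows that the ratio $3$
of~\cite{PVA21} is not optimal, and that oblivious adversaries remain
strictly weaker than adaptive ones under arbitrary constraints.

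We complement this with two lower bounds. An algorithm that triggers \MRF
by a finite irreducible Markov chain at each node has ratio at least $3$
(Theorem~\ref{thm:markov}). Any randomized algorithm that handles all
partial orders has ratio at least $2$ (Theorem~\ref{thm:two}).

Finally, we consider insertions and deletions. Under the two assumptions
made in~\cite{PVA21}, linear insertion cost and transitivity, we lower the
randomized ratio from $4$ to $3$. This is optimal against adaptive online
adversaries (Theorem~\ref{thm:coin}). The case without transitivity was
left open in~\cite{PVA21}, and we show that it admits no constant ratio
(Theorem~\ref{thm:log}).

\subsection{Novelty and Related Work}

Without constraints and with unit transposition costs, Basiak et
al.~\cite{BBB25} gave a $3.3904$-competitive deterministic algorithm, and
Reingold, Westbrook and Sleator~\cite{RWS94} proved a deterministic lower
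bound of $3$. The randomized ratio in that setting lies between
$1.5$~\cite{AJ20} and about $2.64$~\cite{RWS94}.

With constraints, the closest work after~\cite{PVA21} is that of Addanki et
al.~\cite{APP23}. They report randomized ratios below $3$, down to about
$2.64$, and our bound is numerically weaker than that figure. As we
understand it, their family consists of the Markov Move-To-Front
algorithms~\cite{RWS94,Gar97} with \MRF in place of Move-To-Front.
Section~\ref{sec:markov} defines this family precisely and gives two
explicit inputs on which the ratio of any member approaches
$1+1/p$ and $2+2p$, where $p$ is its frequency of moves. A ratio below $3$
therefore cannot hold for this family on all partial orders. We know of no
other algorithm for which such a ratio has been claimed.

Several of our ingredients are classical. Ordering nodes by their last or
second-to-last request underlies BIT~\cite{RWS94} and
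TIMESTAMP~\cite{Alb98}; see also~\cite{AGS13}. Mixing algorithms with
different worst cases is the idea of COMB~\cite{ASW95}.
Lemma~\ref{lem:opt} adapts the inversion argument of~\cite{ST85,PVA21}. The
maps in Lemma~\ref{lem:fold} are comparators of a sorting network, known
geometrically as foldings of a Coxeter complex~\cite{AB08}. The random
merging of blocks in Theorems~\ref{thm:two} and~\ref{thm:log} follows the
lower bounds of Olver et al.~\cite{OPS18} and Dallot et al.~\cite{DPB24}.

We add two ideas. The first is a deterministic rule that passes timestamps
among the dependencies of the requested node. It lets us express the costs
of several different algorithms in the same few quantities, so that they
can be mixed. The second is to make nodes stop short of the front at random
shared positions. This saves transpositions that would soon be undone, and
it does not increase our bound on the access cost.

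\section{Randomized Algorithm}
\label{sec:main}

In this section we present the algorithm \MIX and prove that its ratio is
below $3$. The algorithm maintains a \emph{virtual list}, which need not be
feasible. Its real list is the image of the virtual list under the
following map.

\begin{lemma}\label{lem:fold}
There is a map $\rho$ from all lists to feasible lists that fixes every
feasible list and satisfies
\[
 \dist(\rho(L),\rho(L'))\le\dist(L,L')
 \qquad\text{and}\qquad
 \pos_{\rho(L)}(x)\le\max_{y\in\down x}\pos_L(y).
\]
\end{lemma}

\begin{proof}
For $y\prec z$, the \emph{fold} $(y,z)$ exchanges the positions of $y$ and
$z$ if $z$ is in front of $y$, and otherwise does nothing. Suppose that two
lists differ by one transposition of neighbors. If these neighbors are $y$
and $z$, the lists have the same image. Otherwise the fold renames the
nodes of both lists in the same way. Hence a fold does not increase
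distances.

A fold also does not increase the largest position of a downward closed set
$S$. If $z\in S$, then $y\in S$, and $S$ keeps its set of positions. If
$z\notin S$, no node of $S$ moves backward.

To obtain $\rho$, go through the nodes $z$ in the reverse order of the
initial list, and for each apply the folds $(y,z)$ for all $y\prec z$ in a
fixed order. After this stage, $z$ is behind the downward closed set
$\down z\setminus\{z\}$. Later folds do not involve $z$, so it stays behind
this set. The result is therefore feasible, and the other properties are
inherited from single folds.
\end{proof}

\paragraph*{Stamps.}
Every node $x$ has two integer \emph{stamps} $\sold(x)<\snew(x)$. The $2n$
current values are distinct and are called \emph{live}. The node at
position $i$ starts with the stamps $1-2i$ and $2-2i$. Step $t=1,2,\dots$
updates the stamps by lines 2--4 of Algorithm~\ref{alg}. In each step the
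value $r_t$ ceases to be live and the value $t$ becomes live. The stamps
depend only on the requests.

\paragraph*{Tokens and anchors.}
Every node has an \emph{old token} and a \emph{new token}, which carry its
two stamps. Each token also has an \emph{anchor}. The anchor of an old
token equals its stamp. The anchor $\anc(x)$ of the new token of $x$ starts
at $\snew(x)$ and always satisfies
\begin{equation}\label{eq:inv}
   \sold(x)<\anc(x)\le\snew(x).
\end{equation}
We order the tokens from front to back by decreasing anchor, and tokens
with equal anchors by \emph{increasing} stamp. In particular, an old token
with stamp $z$ is in front of the new token of $x$ exactly if
$z\ge\anc(x)$.

Given a parameter $\pi$, each node independently selects its new token with
probability $\pi$ and its old token otherwise. This choice is made once.
The virtual list is the order of the selected tokens. At the start it
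equals the initial list.

\paragraph*{Choosing the anchors.}
The algorithm $\PLAIN(\pi)$ always chooses the anchor $t$ in line 5, so its
anchors equal its stamps. The algorithm $\LAG(\pi)$ chooses as follows. Let
$\Lambda=e^{16}$, and draw $\xi$ uniformly from $[0,1)$ at the start. Each
stamp value $z$ receives an independent exponential random variable $X_z$
of mean $1$. Let $w_t$ be the number of live stamps larger than $s_t$ after
line 4, and let $\lambda_t$ be the unique element of
\[
 \{\Lambda^{i+\xi}:i\in\mathbb Z\}\cap
 \Bigl[\frac1{4w_t},\frac{\Lambda}{4w_t}\Bigr).
\]
Thus $\lambda_t$ has density $1/(16\lambda)$ on this interval. The anchor
chosen in step $t$ is the largest live stamp $z>s_t$ with
$X_z\le\lambda_t$, or $t$ if there is no such stamp.

\medskip
\begin{algorithm}[H]
\caption{Step $t$ of $\PLAIN(\pi)$ and $\LAG(\pi)$.}\label{alg}
\DontPrintSemicolon
Access the requested node $\sigma_t$\;
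Let $u$ minimize $\snew$ over $\down\sigma_t$, and let $v$ minimize
$\sold$ over $\down\sigma_t$ (possibly $u=v$)\;
$s_t\gets\snew(u)$ and $r_t\gets\sold(v)$\;
$\sold(v)\gets\sold(u)$, then $\sold(u)\gets s_t$, then $\snew(u)\gets t$\;
Choose $\anc(u)\in(s_t,t]$\;
If $\anc(v)\le\sold(v)$, \emph{reset} $\anc(v)\gets\snew(v)$\;
Rearrange the real list into $\rho(L)$, where $L$ is the current virtual
list\;
\end{algorithm}
\medskip

Line 4 preserves $\sold<\snew$ by the choice of $u$, and lines 5 and 6
restore~\eqref{eq:inv}. No stamp or anchor of a token ever decreases. A
step takes $O(n^2)$ arithmetic operations.

\paragraph*{Algorithm \MIX.}
Let $\mu=5\cdot10^{-6}$. At the start, \MIX picks one algorithm and runs it
throughout: $\PLAIN(1)$ with probability $\mu$, $\LAG(0.501)$ with
probability $0.49$, and $\PLAIN(0.499)$ with probability $0.51-\mu$.

\subsection{Analysis Overview}

Fix a sequence $\sigma$ of $T$ requests. We first introduce the quantities
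used in the analysis.

\paragraph*{Values $a_t,b_t,c_t,d_t$.}
Just before step $t$, let $a_t$ and $b_t$ be the numbers of new and old
stamps larger than $s_t$. Let $c_t$ and $d_t$ be the numbers of new and old
stamps in the open interval $(r_t,s_t)$. Put $q_t=a_t+b_t+c_t+d_t$, and
note that $w_t=a_t+b_t+1$.

\paragraph*{Spanning and lagging nodes.}
A node $x$ \emph{spans} step $t$ if $\sold(x)<s_t<\snew(x)$ just before the
step. There are $h_t=a_t-b_t$ such nodes. A spanning node \emph{lags} if
also $\anc(x)\le s_t$. Let $f_t$ be the number of lagging nodes. We write
$A,B,C,D,Q,W,H,F$ for the sums of the corresponding values over all steps.
Among these, only $F$ is random.

\paragraph*{Conflicts.}
A node $y$ is in \emph{conflict} with $x$ if
\[
   \anc(x)<\anc(y)\le\snew(x)<\snew(y).
\]
In each step we count the nodes in conflict with $u$ just before the step.
If there is a reset, we also count the nodes in conflict with $v$ just
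before the reset. Let $R$ be the total count. For \PLAIN we have $F=R=0$.

\medskip
The algorithm $\PLAIN(1/2)$ will cost at most $\frac34Q+T\le3\cdot\OPT$. If
$H$ is small compared with $A$, then $\PLAIN(1)$ gains on this bound. If
$H$ is large, then many nodes lag, and \LAG gains when $\pi$ is slightly
above $1/2$. Both gains come with an error term, which we cancel by running
\PLAIN with $\pi$ slightly below $1/2$.

\subsection{Bounding the Costs in Terms of Stamps}

We view line 4 as increasing $\snew(u)$, $\sold(u)$ and, if $v\ne u$, also
$\sold(v)$. The following is immediate from that line.

\begin{observation}\label{obs}
The two or three increasing stamps keep their relative order. Every other
stamp larger than $r_t$ is overtaken by exactly one of them: by the new
stamp if it exceeds $s_t$, and by an old stamp otherwise. No other pair of
stamps changes its order.
\end{observation}

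\begin{lemma}\label{lem:opt}
We have $Q/4+T\le\OPT(\sigma)$.
\end{lemma}

\begin{proof}
An \emph{inversion} is a pair of stamps of distinct nodes in which the
larger stamp belongs to the node that is further back in \OPT's list.
Initially there are none, and a transposition of \OPT creates at most four.

Suppose that \OPT pays $k$ for the access in step $t$, and that
$m\in\{2,3\}$ stamps increase. They overtake $q_t-(m-2)$ stamps. As \OPT's
list is feasible, $u$ and $v$ are among its first $k$ nodes. At most $2k-m$
overtaken stamps belong to these $k$ nodes, and overtaking any other stamp
destroys an inversion. The number of inversions thus changes by at most
\[
  2(2k-m)-(q_t-m+2)\le4k-q_t-4 .
\]
Summing over all events gives $0\le4\cdot\OPT(\sigma)-Q-4T$.
\end{proof}

\begin{lemma}\label{lem:signs}
We have $C\le B\le A$ and $E:=A+C-B-D\ge0$. Consequently $Q\le4A$.
\end{lemma}

\begin{proof}
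The inequality $B\le A$ follows from $h_t\ge0$. Before step $t$ there are
$b_t+d_t+1$ old stamps and $a_t+c_t+1$ new stamps that are at least $r_t$.
Each of these old stamps has its partner among these new stamps, so
$E\ge0$.

Let $P$ be the number of ordered pairs $(x,y)$ with $\sold(x)>\snew(y)$. It
starts at its largest possible value $\binom n2$. By
Observation~\ref{obs}, it changes by $c_t-b_t$ in step $t$. Hence
$C\le B$, and $Q=2A+2C-E\le4A$.
\end{proof}

Next we count how often two tokens are ordered differently before and after
a step. Let $M_{nn}$, $M_{no}$ and $M_{oo}$ be the totals for pairs of two
new tokens, of one token of each kind, and of two old tokens.

\begin{lemma}\label{lem:moves}
For both \PLAIN and \LAG,
\[
 M_{oo}\le D,\qquad M_{no}\le B+C+2F,\qquad M_{nn}\le A-2F+2R .
\]
\end{lemma}

\begin{proof}
Old tokens are ordered by their stamps, so the first bound follows from
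Observation~\ref{obs}.

\smallskip
For the second bound write $M_{no}=M^++M^-$, where $M^+$ counts the changes
in which the old token gets in front. If an old token passes the new token
of $x$ in step $t$, then $x\ne u$ and $\anc(x)\in(r_t,s_t]$ before the
step. So $x$ is counted by $c_t$ or by $f_t$. The moving old tokens pass
disjoint ranges of anchors, and therefore $M^+\le C+F$.

The number of pairs with an old token in front of a new token initially
equals the number $P$ from the previous proof. By~\eqref{eq:inv} it is
always at least $P$. Hence $M^+-M^-\ge C-B$, and
$M_{no}\le2M^++B-C\le B+C+2F$.

\smallskip
For the third bound consider only new tokens. Call a pair \emph{delayed} if
the token with the larger stamp is behind the other, and let $I$ be the
number of delayed pairs. Initially $I=0$. In each step we first update the
token of $u$ and then perform the reset, if any. Both are forward moves. We
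bound the number of passed tokens plus the change of $I$.

Before the step, let $g$ be the number of tokens behind that of $u$ whose
stamp exceeds $s_t$, and let $i$ be the number of tokens in front of it
whose stamp is below $s_t$. Let $i'$ be the number of tokens in front of it
after its move. It passes $a_t-g+i-i'$ tokens. As it now has the largest
stamp, $I$ changes by $i'-i-g$. The sum is $a_t-2g$. A lagging node $x$ is
counted by $g$ if $\anc(x)\le\anc(u)$, and it is in conflict with $u$
otherwise. So the sum is at most $a_t-2f_t$ plus twice the number of
conflicts with $u$.

In a reset, passing a token with a smaller stamp removes a delayed pair and
contributes $0$. Passing the token of a node $y$ with a larger stamp
contributes $2$. In this case the tie-breaking rule gives
$\anc(v)<\anc(y)\le\snew(v)$ before the reset, so $y$ is in conflict with
$v$. Summing over all steps and using $I\ge0$ proves the bound.
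\end{proof}

Let $\Gamma=2E+B-C$. This is the error term mentioned in the overview, and
it is nonnegative by Lemma~\ref{lem:signs}.

\begin{lemma}\label{lem:cost}
Let $U(\delta)=\frac34Q+T+\delta\Gamma+2\delta^2H$. The expected cost on
$\sigma$ is at most
\begin{enumerate}
\item[(1)] $U(\delta)$ for $\PLAIN(\frac12+\delta)$, if
      $|\delta|\le\frac12$;
\item[(2)] $U(\delta)-2\delta\,\Ex[F]+\Ex[R]$ for $\LAG(\frac12+\delta)$,
      if $0\le\delta\le\frac15$;
\item[(3)] $\frac34Q+T+\frac32\Gamma+\frac32H-A$ for $\PLAIN(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fold}, we may charge each access the largest virtual
position in $\down\sigma_t$, and each rearrangement the distance between
consecutive virtual lists.

By~\eqref{eq:inv} and the choice of $v$, every token of a node in
$\down\sigma_t$ has anchor at least $r_t$ before step $t$. At most
$a_t+c_t+1$ new tokens and $b_t+d_t+1$ old tokens have such an anchor, and
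the access costs at most the number of selected tokens among them. The
selections are independent of each other and of the token order. Hence the
expected total cost is at most
\[
 T+\pi(A+C)+(1-\pi)(B+D)
 +\Ex\bigl[\pi^2M_{nn}+\pi(1-\pi)M_{no}+(1-\pi)^2M_{oo}\bigr].
\]
With $\pi=\frac12+\delta$ and Lemma~\ref{lem:moves}, this is at most
\[
 \tfrac34Q+T+\delta(E+A-D)+\delta^2(A+D-B-C)
 -4\pi\delta\,\Ex[F]+2\pi^2\,\Ex[R].
\]
We have $E+A-D=\Gamma$ and $A+D-B-C=2H-E\le2H$. This gives (1), and it
gives (2) because $4\pi\ge2$ and $2\pi^2\le1$ in that range.

In $\PLAIN(1)$ the virtual list is sorted by new stamps. The last node of
$\down\sigma_t$ is $u$, at position $a_t+1$, and it moves to the front. The
cost is thus at most $2A+T$. Claim (3) follows from
\[
 2A=\tfrac34Q+\tfrac32H-A+\tfrac34E+\tfrac32(B-C).\qedhere
\]
\end{proof}

\subsection{Bounding the Lags and the Conflicts}

We now show that \LAG has few conflicts and many lagging nodes. Both proofs
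use that the stamps are fixed by $\sigma$, and hence do not depend on $\xi$
or on the variables $X_z$.

\begin{lemma}\label{lem:conflicts}
For \LAG we have $\Ex[R]\le W/(4\Lambda)$.
\end{lemma}

\begin{proof}
Charge a conflict with $x$ to the value $z=\snew(x)$. There is no conflict
with $x$ while $\anc(x)=\snew(x)$. So initial stamps are never charged, and
a value $z\ge1$ is charged in at most one step: the first step $\tau>z$ in
which its owner $x$ plays the role of $u$ or is reset. Condition on $\xi$
and on all $X_{z'}$ with $z'\le z$. This fixes $\lambda_z$, the anchor
chosen in step $z$, and $\tau$. We may assume that this anchor is smaller
than $z$ and that $\tau$ exists. Let $z_1<z_2<\cdots$ be the new stamps
larger than $z$ after step $\tau$. They are fixed too, and the variables
$X_{z_i}$ are still independent exponentials.

Let $y$ be in a conflict charged to $z$. Then $\snew(y)=z_i$ for some $i$.
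Its anchor $p$ satisfies $p\le z<z_i$, so it was chosen in step $z_i$ and
$X_p\le\lambda_{z_i}$. The value $p$ was live after step $z_i$, and hence
after step $z$. Since $x$ chose an anchor smaller than $p$, we have
$X_p>\lambda_z$. Thus $\lambda_{z_i}>\lambda_z$. Both lie in the same
geometric progression, so $\lambda_{z_i}\ge\Lambda\lambda_z$.

The values $z_1,\dots,z_i$ were live after step $z_i$ and exceed $p$, but
none of them was chosen. Therefore $X_{z_1},\dots,X_{z_i}$ all exceed
$\Lambda\lambda_z$. The expected charge to $z$ is at most
$\sum_{i\ge1}e^{-i\Lambda\lambda_z}\le1/(\Lambda\lambda_z)$. Finally,
\[
 \Ex[1/\lambda_z]\le\int_{1/(4w_z)}^\infty\frac{d\lambda}{16\lambda^2}
 =\frac{w_z}4 ,
\]
and we sum over $z$.
\end{proof}

\begin{lemma}\label{lem:lags}
For \LAG we have
$\displaystyle\Ex[F]\ge\frac{H^2}{125A}-\frac W\Lambda$, where $0/0=0$.
\end{lemma}

\begin{proof}
Fix a step $t$, and consider the stamps just before it. Sort the spanning
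nodes by decreasing old stamp. Let $x$ be the $j$-th of them and let
$z=\snew(x)$. We have $z\ge1$, since a node that still has its initial new
stamp has two consecutive integers as stamps.

Let $J$ consist of $s_t$ and the old stamps of the first $j-1$ spanning
nodes. These $j$ values lie in $(\sold(x),s_t]$. They are live and smaller
than $z$, so they were live after step $z$. Let $N$ be the set of values in
$(s_t,z]$ that were live after step $z$, and put $k=|N|+j$. We claim that
\[
   k\le w_z\qquad\text{and}\qquad k\le3a_t .
\]
The first bound holds because all values in $J\cup N$ exceed
$\sold(x)\ge s_z$. For the second, a node that owned a value of $N$ after
step $z$ had a new stamp larger than $s_t$, and it still has one. There are
$a_t$ nodes with this property, so $|N|\le2a_t$. Also $j\le h_t\le a_t$.

Suppose that $X_p>\lambda_z$ for all $p\in N$ and $X_p\le\lambda_z$ for
some $p\in J$. Then the anchor chosen for $x$ in step $z$ lies in
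$(\sold(x),s_t]$. It has not been reset before step $t$, because the old
stamp of $x$ has not reached it. So $x$ lags in step $t$. Given
$\lambda_z=\lambda$, this event has probability
\[
 e^{-\lambda|N|}(1-e^{-\lambda j})=e^{-\lambda k}(e^{\lambda j}-1)
 \ge\lambda j\,e^{-\lambda k}.
\]
Put $\ell=1/(4w_z)$. By the two bounds on $k$,
\begin{align*}
 \Pr[x\text{ lags in step }t]
 &\ge\frac j{16}\int_\ell^{\Lambda\ell}e^{-\lambda k}\,d\lambda
 \ge\frac{j\,e^{-1/4}}{16}\int_0^{(\Lambda-1)\ell}e^{-3a_t\nu}\,d\nu\\
 &\ge\frac{e^{-1/4}}{16}
   \Bigl(\frac j{3a_t}-\frac13\,e^{-3a_t(\Lambda-1)\ell}\Bigr).
\end{align*}

We sum this over all steps and their spanning nodes. By the
Cauchy--Schwarz inequality, the first terms in the parentheses add up to at
least $\sum_th_t^2/(6a_t)\ge H^2/(6A)$.

We group the second terms by $z$. Consider the steps that $x$ spans while
$\snew(x)=z$. Each of them raises the new stamp of a further node from
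below $z$ to above $z$. In the $i$-th such step $t$, the $i-1$ earlier
nodes and $x$ itself are counted by $a_t$, so $a_t\ge i$. The second terms
for $z$ therefore add up to at most
\[
 \frac13\sum_{i\ge1}e^{-3i(\Lambda-1)\ell}
 \le\frac{4w_z}{9(\Lambda-1)}\le\frac{w_z}\Lambda .
\]
The lemma follows, as $e^{-1/4}/96>1/125$.
\end{proof}

\subsection{Bounding the Competitive Ratio}

It remains to combine the three algorithms.

\begin{theorem}\label{thm:main}
For every partial order, \MIX is strictly $(3-10^{-6})$-competitive on
access requests against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $\delta=10^{-3}$, and average the bounds of Lemma~\ref{lem:cost} with
the probabilities used by \MIX. The coefficient of $\Gamma$ is
\[
  \tfrac32\mu+0.49\,\delta-(0.51-\mu)\,\delta<0,
\]
so we may drop this term. Lemmas~\ref{lem:conflicts} and~\ref{lem:lags}
then give
\begin{align*}
 \Ex[\MIX(\sigma)]
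 &\le\tfrac34Q+T-\mu A+\bigl(\tfrac32\mu+2\delta^2\bigr)H
   -\frac{0.98\,\delta}{125}\cdot\frac{H^2}A
   +0.49\bigl(2\delta+\tfrac14\bigr)\frac W\Lambda\\
 &\le\tfrac34Q+T+10^{-6}\Bigl(-5A+9.5\,H-7.84\,\frac{H^2}A\Bigr)
   +2\cdot10^{-8}\,W .
\end{align*}
For every real $y$ we have $9.5y-7.84y^2\le9.5^2/(4\cdot7.84)<2.9$. Hence
the last parenthesis is at most $-2.1A$. Moreover, $W=A+B+T\le2A+T$ and
$A\ge Q/4$ by Lemma~\ref{lem:signs}. We conclude that
\[
 \Ex[\MIX(\sigma)]\le\tfrac34Q+2T-2\cdot10^{-6}A
 \le(3-10^{-6})\Bigl(\frac Q4+T\Bigr),
\]
and Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\section{Lower Bounds}

\subsection{Algorithms Driven by Markov Chains}
\label{sec:markov}

A \emph{Markov \MRF algorithm} is given by a fixed finite irreducible
Markov chain and a nonempty set of \emph{triggering} transitions of
positive probability. Every node has its own copy of the chain, with an
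arbitrary initial distribution. After an access to $x$, the copy of $x$
makes one transition, and $\MRF(x)$ is called if the transition is
triggering. Both algorithms of~\cite{PVA21} have this form, as do the \MRF
versions of COUNTER and RANDOM RESET~\cite{RWS94}.

A long sequence of dependencies needs many calls to reach the front. Over
so many calls, the law of large numbers removes the effect of the
randomness.

\begin{theorem}\label{thm:markov}
For $\alpha<3$, no Markov \MRF algorithm is $\alpha$-competitive against an
oblivious adversary on all dependency graphs that consist of disjoint
paths.
\end{theorem}

\begin{proof}
Let $p>0$ be the stationary frequency of triggering transitions. From any
state, the fraction of triggering transitions among the next $j$ tends to
$p$ in probability as $j\to\infty$.

Take $h$ disjoint paths of $w$ nodes, each contiguous in the initial list.
We request only the last node of a path. Write the list as a word, by
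replacing each node with the name of its path. If a path $Y$ occupies the
positions $i_1<\dots<i_w$, a request to it costs $i_w$. A call of \MRF
costs $i_w-w$ and moves the path to the positions
$1,i_1+1,\dots,i_{w-1}+1$. In other words, it moves the last letter $Y$ to
the front of the word.

Fix $h\ge2$ and a small $\eta>0$. Below, $o(1)$ refers to $w\to\infty$.
Both inputs are periodic and can be made arbitrarily long for each $w$, so
the additive constant plays no role.

\emph{First input.} Visit the paths cyclically, and request each in a run
of $\lceil2w/p\rceil$ requests. Call a run \emph{typical} if it makes at
least $w$ calls, but fewer than $w$ during its first
$\lfloor(1-\eta)w/p\rfloor$ requests. With probability $1-o(1)$, a given
run and the $h-1$ runs before it are typical. The requested path then
starts in the last $w$ positions, and its last node stays at position $hw$
until the $w$-th call. The expected cost of the run is thus at least
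\[
  (1-o(1))\bigl((1-\eta)h/p+h-1\bigr)w^2 .
\]
Moving the whole path to the front after the first request serves the run
at cost at most $(h-1+2/p+o(1))w^2$. For small $\eta$ and large $h$, the
quotient is arbitrarily close to $1+1/p$.

\emph{Second input.} Visit the paths cyclically, with one request each.
Consider a request and the $h\lfloor(1-\eta)w/p\rfloor$ requests before it.
With probability $1-o(1)$, every path made between $(1-2\eta)w$ and $w-1$
calls in this period. The letters moved by these calls are then distinct
and form a prefix of the word. Its length is at least $(1-2\eta)hw$, and
every path has a letter behind it. So the access costs at least
$((1-2\eta)h-1)w$, and so does the call if there is one. In the long run,
the expected cost per request is at least
\[
  (1+p-o(1))\bigl((1-2\eta)h-1\bigr)w .
\]
Keeping the initial list costs $(h+1)w/2$ per request on average. For small
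$\eta$ and large $h$, the quotient is arbitrarily close to $2+2p$.

Since $\max\{1+1/p,\,2+2p\}\ge3$, the theorem follows.
\end{proof}

\subsection{Arbitrary Algorithms}

\begin{theorem}\label{thm:two}
For every $\alpha<2$ there is a partial order on which no randomized
algorithm is $\alpha$-competitive against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $1/\eta$ be a large integer, and put $\gamma=\eta^2/2$, $m=4/\eta^2$,
$K=1/(\gamma\eta)$ and $h=m^{K+1}$. Take $h$ disjoint paths of $w$ nodes,
where $w$ is a large multiple of $1/\gamma$. For each nonempty set $Y$ of
paths, add a node $x_Y$ that depends on their last nodes. With $N=hw$, the
number of nodes is $n=(1+o(1))N$ as $w\to\infty$. The \emph{rank} of a path
node is its position among the $N$ path nodes.

The input consists of independent epochs. In each epoch we draw a uniformly
random hidden order of the paths. In round $i=1,\dots,K$, we cut this order
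into \emph{groups} of $m^i$ consecutive paths. For each group $Y$, taken in
a fixed order of the sets, we request $x_Y$ exactly $\gamma|Y|w$ times. A
round has $\gamma N$ requests. Given the past, its groups are obtained by
merging the previous groups (at first, the single paths) uniformly at
random, $m$ at a time.

Fix a deterministic algorithm and its list at the start of a round. Call a
path node \emph{far} if its rank at that time exceeds $(1-\eta)N$. The
fraction of far nodes in a random group is the average of $m$ numbers from
$[0,1]$ sampled without replacement. Its mean is $\eta$ and its variance is
at most $\eta/m$. By Chebyshev's inequality, it is at least $\eta/2$ with
probability at least $1-\eta$.

Consider a group $Y$ for which this happens. If some request to $x_Y$ costs
less than $(1-2\eta)N$, then every far node of $Y$ has moved forward at
least $\eta N$ times in this round. This costs at least
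$(\eta/2)|Y|w\cdot\eta N=\gamma|Y|wN$, that is, $N$ per request to $x_Y$. A
transposition moves only one node forward, so no cost is counted twice. The
expected cost of an epoch is therefore at least
$(1-\eta)(1-2\eta)K\gamma N^2$.

An offline algorithm arranges the paths contiguously in the hidden order,
followed by the other nodes, at cost at most $n^2$. It brings $x_Y$
directly behind $Y$ for its requests and returns it afterwards, which costs
$O(hn)$ per epoch. Each round has at least $m$ groups, so an access costs
at most $(1+1/m)N/2+1$ on average. The epoch costs at most
$\bigl(\frac12+\frac1{2m}+\eta+o(1)\bigr)K\gamma N^2$. The quotient of the
two bounds approaches $2$. Taking many epochs and averaging over the random
choices of the algorithm proves the theorem.
\end{proof}

Theorem~\ref{thm:main} cannot be extended to adaptive adversaries. This
follows from the argument of Reingold, Westbrook and Sleator, which we
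repeat for our definition of the adversary.

\begin{proposition}[cf.~\cite{RWS94}]\label{prop:adaptive}
On $n$ unconstrained nodes, every algorithm has ratio at least $3n/(n+2)$
against adaptive online adversaries.
\end{proposition}

\begin{proof}
Request the last node of the algorithm's list $T$ times. If it makes $M$
transpositions, it pays $nT+M$. Consider three adversaries, which keep the
initial list, its reverse, and the reverse of the algorithm's current list.
Together they pay at most $(n+2)T+M+n^2\le(1+2/n)(nT+M)+n^2$. Add the three
competitive inequalities and let $T\to\infty$.
\end{proof}

\section{Handling Insertions and Deletions}
\label{sec:dynamic}

\paragraph*{Model.}
As in~\cite{PVA21}, a request may now also insert or delete a node. An
inserted node reveals its constraints with the nodes that are present, and
a constraint lasts until one of its two nodes is deleted. A deletion costs
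as much as an access. The ratio $4$ was obtained in~\cite{PVA21} under the
following two assumptions.

\begin{assumption}\label{asm:cost}
Inserting a node at any feasible position of a list with $n$ nodes costs
$n$, for every algorithm.
\end{assumption}

\begin{assumption}\label{asm:trans}
The dependency relation is transitive on the set of all nodes, including
those that are not currently present.
\end{assumption}

The second assumption guarantees that a feasible position exists. Without
it, an algorithm may have to pay for transpositions before it can insert.

\paragraph*{Algorithm \COIN.}
After an access to $x$, call $\MRF(x)$ with probability $1/2$. To insert
$x$, place it at any feasible position and toss a fair coin. On heads, call
$\MRF(x)$. On tails, call its mirror image, that is, $\MRF(x)$ for the
reversed list and the reversed constraints. A deletion causes no
rearrangement. The call after an insertion is what makes the inversions of
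the inserted node affordable.

\begin{theorem}\label{thm:coin}
Under Assumptions~\ref{asm:cost} and~\ref{asm:trans}, \COIN is strictly
$3$-competitive for accesses, insertions and deletions, against both
oblivious and adaptive online adversaries. Against the latter, no algorithm
achieves a smaller ratio for all list lengths.
\end{theorem}

\begin{proof}
Let $\Phi$ be three times the distance between the lists of \COIN and the
adversary. Initially $\Phi=0$, and a transposition of the adversary raises
$\Phi$ by at most $3$. Among the nodes in front of $x$ in \COIN's list, let
$k$ be in front of $x$ and $\ell$ be behind $x$ in the adversary's list.

The call $\MRF(x)$ makes at most $k+\ell$ transpositions and changes the
distance by at most $k-\ell$~\cite[Section~2]{PVA21}. Indeed, each node in
front of $x$ is overtaken at most once, and each of the $\ell$ nodes is
overtaken by a node of $\down x$, which repairs a pair. The amortized cost
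of the call is thus at most $4k-2\ell$.

The coin is independent of both lists. So an access has expected amortized
cost at most $(k+\ell+1)+(2k-\ell)\le3(k+1)$. A deletion has amortized cost
at most $k+\ell+1-3\ell\le k+1$. In both cases the adversary pays at least
$k+1$.

For an insertion, take $k$ and $\ell$ after both sides have placed $x$.
Among the nodes behind $x$ in \COIN's list, let $k'$ be behind $x$ and
$\ell'$ be in front of $x$ in the adversary's list. Then
$k+\ell+k'+\ell'=n$, and the expected amortized cost is at most
\[
  n+3(\ell+\ell')+\tfrac12(4k-2\ell)+\tfrac12(4k'-2\ell')=3n .
\]
The adversary pays $n$. Summing over all events proves the upper bound, and
the lower bound is Proposition~\ref{prop:adaptive}.
\end{proof}

\paragraph*{Dropping transitivity.}
Our last result shows that Assumption~\ref{asm:trans} cannot be removed.

\begin{theorem}\label{thm:log}
Under Assumption~\ref{asm:cost} alone, every randomized algorithm has ratio
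$\Omega(\log n)$ against an oblivious adversary on lists of at most $n$
nodes. This holds even if the dependency graph on all nodes that ever
appear is acyclic.
\end{theorem}

\begin{proof}
Let $N$ be the largest power of two with $2N\le n$. An epoch first inserts
$N$ fresh, unconstrained \emph{base nodes}, and we draw a uniformly random
hidden order of them. There is one round for each $s=1,2,4,\dots,N/8$. In
it we cut the hidden order into blocks $Y_1,Y_2,\dots$ of size $s$. For
each $i$ we insert a node that must be behind $Y_{2i-1}$ and in front of
$Y_{2i}$. These insertions are issued in a fixed order of the pairs of
sets. At the end of the epoch all nodes are deleted.

All constraints agree with the hidden order, so the graph is acyclic. An
offline algorithm inserts the base nodes in that order and makes no
transpositions. It pays at most $8N^2$ per epoch.

Fix a deterministic algorithm and a round. Let $\rk(x)$ be the position of
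$x$ among the base nodes at the start of the round, and let $\Delta(x)$ be
the absolute change of this position over the round. If the block $Y$ is
forced in front of $Y'$, then
$\Delta(x)+\Delta(x')\ge\max\{0,\rk(x)-\rk(x')\}$ for all $x\in Y$ and
$x'\in Y'$. Every base node occurs in $s$ of these inequalities. Given the
past, each ordered pair of distinct blocks is chosen with probability
$1/(2(N/s-1))\ge s/(2N)$. Summing over the unordered pairs $\{x,x'\}$ in
different blocks, we obtain
\[
 \Ex\Bigl[\sum_x\Delta(x)\Bigr]
 \ge\frac1{2N}\sum_{\{x,x'\}}|\rk(x)-\rk(x')|
 \ge\frac1{2N}\Bigl(\frac{N^3-N}6-\frac{N^2(s-1)}2\Bigr)
 \ge\frac{N^2}{20}.
\]
A transposition changes at most two of these positions, each by one. Hence
an epoch costs at least $(\log_2N-2)N^2/40$ in expectation. Taking many
independent epochs and averaging over the random choices of the algorithm
proves the theorem.
\end{proof}

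\section{Conclusions and Future Directions}

For access requests under arbitrary precedence constraints, the optimal
ratio against an oblivious adversary lies between $2$ and $3-10^{-6}$,
whereas it is exactly $3$ against adaptive online adversaries. The main
open problem is to narrow the first range. In particular, we do not know
whether the ratio of about $2.64$ known for unconstrained lists can be
achieved. It also remains open whether a ratio below $3$ is possible with
insertions and deletions, and whether the logarithmic lower bound without
transitivity is tight.

\begin{thebibliography}{99}

\bibitem{AB08}
P.~Abramenko and K.~S. Brown.
\newblock \emph{Buildings: Theory and Applications}. Springer, 2008.

\bibitem{APP23}
V.~Addanki, M.~Pacut, A.~Pourdamghani, G.~R\'etv\'ari, S.~Schmid, and
J.~Vanerio.
\newblock Self-adjusting partially ordered lists.
\newblock In \emph{Proc.\ IEEE INFOCOM}, 2023.

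\bibitem{Alb98}
S.~Albers.
\newblock Improved randomized on-line algorithms for the list update
problem.
\newblock \emph{SIAM J. Comput.}, 27(3):682--693, 1998.

\bibitem{AJ20}
S.~Albers and M.~Janke.
\newblock New bounds for randomized list update in the paid exchange model.
\newblock In \emph{Proc.\ STACS}, 2020.

\bibitem{ASW95}
S.~Albers, B.~von Stengel, and R.~Werchner.
\newblock A combined BIT and TIMESTAMP algorithm for the list update
problem.
\newblock \emph{Inf.\ Process.\ Lett.}, 56(3):135--139, 1995.

\bibitem{AGS13}
C.~Amb\"uhl, B.~G\"artner, and B.~von Stengel.
\newblock Optimal lower bounds for projective list update algorithms.
\newblock \emph{ACM Trans.\ Algorithms}, 9(4), 2013. arXiv:1002.2440.

\bibitem{BBB25}
M.~Basiak, M.~Bienkowski, M.~B\"ohm, M.~Chrobak, {\L}.~Je\.z, J.~Sgall, and
A.~Tatarczuk.
\newblock A 3.3904-competitive online algorithm for list update with
uniform costs.
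\newblock In \emph{Proc.\ ESA}, 2025. arXiv:2503.17264.

\bibitem{BE98}
A.~Borodin and R.~El-Yaniv.
\newblock \emph{Online Computation and Competitive Analysis}.
\newblock Cambridge University Press, 1998.

\bibitem{DPB24}
J.~Dallot, M.~Pacut, M.~Bienkowski, D.~Melnyk, and S.~Schmid.
\newblock Learning minimum linear arrangement of cliques and lines.
\newblock arXiv:2405.15963, 2024.

\bibitem{Gar97}
T.~Garefalakis.
\newblock A new family of randomized algorithms for list accessing.
\newblock In \emph{Proc.\ ESA}, pages 200--216, 1997.

\bibitem{OPS18}
N.~Olver, K.~Pruhs, K.~Schewior, R.~Sitters, and L.~Stougie.
\newblock The itinerant list update problem.
\newblock In \emph{Proc.\ WAOA}, 2018.

\bibitem{PVA21}
M.~Pacut, J.~Vanerio, V.~Addanki, A.~Pourdamghani, G.~R\'etv\'ari, and
S.~Schmid.
\newblock Online list access with precedence constraints.
\newblock arXiv:2104.08949, 2021.

\bibitem{RWS94}
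N.~Reingold, J.~Westbrook, and D.~D. Sleator.
\newblock Randomized competitive algorithms for the list update problem.
\newblock \emph{Algorithmica}, 11(1):15--32, 1994.

\bibitem{ST85}
D.~D. Sleator and R.~E. Tarjan.
\newblock Amortized efficiency of list update and paging rules.
\newblock \emph{Commun.\ ACM}, 28(2):202--208, 1985.

\end{thebibliography}

\end{document}
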